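# EXPECTATION MAXIMIZATION (EM) ALGORITHMS WITH CHANGING VARIANCES FOR IMAGE RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simultaneous algebraic reconstruction technique (SART) for $Ax=y$ is an expectation maximization (EM) algorithm with Gaussian missing data. Every other choice of the variances of the missing data gives another convergent scheme. We ask what happens when the variances change from one iteration to the next. The matrix $A$ is nonnegative with connected support, and there is no regularization term.

For consistent data, the iteration converges for all variances bounded above and away from zero exactly when $A$, after rescaling and merging proportional rows and columns, is a 0–1 matrix with at most two ones in every row or at most two ones in every column. For any other $A$, some periodic choice diverges exponentially. Convergence on consistent data holds for every $A$ if the product of the relative oscillations of the pixel weights and the ray weights is less than twice the smallest nonzero singular value of the weighted matrix. The constant two is sharp. If the data are inconsistent and $A$ has a kernel, alternating between almost any two choices of variances diverges.

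Changing the variances can also help. For consistent data and matrices of fixed size with nonzero entries in a fixed interval $[m,1]$, a periodic choice depending on $A$ reduces the number of iterations per digit from order $s^{-2}$ to order $s^{-1}$, where $s$ is the smallest nonzero singular value of $A$. This order cannot be improved in general.

*2020 Mathematics Subject Classification.* Primary: 65F10, 94A08; Secondary: 15B48, 93D09.

*Key words and phrases.* Expectation maximization, SART, variable weights, products of matrices, computerized tomography.

## 1. Introduction

Iterative reconstruction in computed tomography (CT) starts from a linear model $y=Ax+n$. Here $x\in\mathbf R^N$ is the image, $y\in\mathbf R^M$ is the data, $n$ is noise, and $A$ has nonnegative entries. We call the data *consistent* if $y$ lies in the range of $A$. Many reconstruction methods have the form

$$x^{k+1}=x^k+D^{-1}A^TW^{-1}(y-Ax^k),\tag{1}$$

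where the diagonal matrices $D$ and $W$ hold weights for the pixels and the rays. Two examples are component averaging [6] and the fully simultaneous form of SART [3].

Yan, Bui, Cong and Vese [20, Section 4] derived SART as an EM algorithm; see also [19]. The missing data are the contributions of each pixel to each ray, modeled as Gaussian variables with variances $A_{ij}$. In their Remark 5 they point out that other variances give other schemes of the form (1). Each of these schemes converges when used alone, and for consistent data they all have the same fixed points. This suggests a question: *may the variances be changed while the algorithm runs, and can anything be gained by changing them?* The monotonicity of EM gives no answer, because the likelihood changes with the variances.

We prove four results, for nonnegative $A$ with connected support and without regularization.

1. For consistent data, all bounded schedules of variances converge if and only if $A$ is of *graph type*. This means, roughly, that $A$ or $A^T$ is the incidence matrix of a graph (Theorem 3.1). Horizontal and vertical line sums give such a matrix. Adding a diagonal view destroys the property on grids of size at least $3\times3$.

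2. For consistent data and every $A$, the iteration converges if $ab<2s_*$. Here $a$ and $b$ are the relative oscillations of $D$ and $W$, and $s_*$ is the smallest nonzero singular value of the weighted matrix (Theorem 4.1). The constant 2 is sharp.

3. For inconsistent data and $\ker A\ne\{0\}$, the alternation of almost any two EM schemes diverges from every initial image (Theorem 5.2).

4. For consistent data, a suitable periodic schedule gives a quadratic speedup over SART. The constants depend on the size of $A$ and the range of its nonzero entries (Theorem 6.2). This is an existence result, and the schedule depends on $A$.

The closest earlier theorems keep one of the two weights fixed. Changing ray weights with fixed pixel weights are treated by Aharoni and Censor [1], Censor and Elfving [5], and Jiang and Wang [14]. Changing pixel weights with a fixed likelihood occur in the space-alternating EM algorithm of Fessler and Hero [13] and in column-action methods [11]. The variable metric theory of Combettes and Vũ [8] allows the metric to change under a summability condition. Here both weights may change forever, and the two classical situations are the cases $a=0$ and $b=0$ of Theorem 4.1.

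Theorem 3.1 is in the spirit of the theorem of Chazan and Miranker [7] on chaotic relaxation, where each unknown is tied to one fixed equation. For general sets of matrices, the boundedness of all products is undecidable [4]. We have not found an earlier classification for the family (1).

Section 2 derives the iteration. The four results are proved in sections 3 to 6, in the order listed. Section 7 contains the CT examples and the examples showing sharpness, and section 8 concludes.

## 2. EM Iteration with Changing Variances

The *graph of $A$* is the bipartite graph whose vertices are the rows and columns of $A$ and whose edges are the pairs $(i,j)$ with $A_{ij}>0$. **Throughout, $A$ is nonnegative and its graph is connected.** A matrix without zero rows or columns can always be treated one component at a time.

We write $\mathbf 1_j$ for a coordinate vector, $\|\cdot\|$ for the Euclidean and spectral norms, and $\rho$ for the spectral radius. The pseudoinverse of $A$ is $A^+$, and its smallest nonzero singular value is $s(A)$.

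A *table* is a family of variances $\sigma_{ij}>0$ indexed by the edges. Let the missing data $z_{ij}$ be independent normal variables with means $A_{ij}x_j$ and variances $\sigma_{ij}$, and let $y_i=\sum_jz_{ij}$. This free splitting of Gaussian noise goes back to Feder and Weinstein [12]. Put

$$w_i=\sum_j\sigma_{ij},\qquad d_j=\sum_i\frac{A_{ij}^2}{\sigma_{ij}},\tag{2}$$

with sums over edges. The E-step gives

$$z_{ij}^{k+1}=A_{ij}x_j^k+\frac{\sigma_{ij}}{w_i}\big(y_i-(Ax^k)_i\big).$$

The M-step minimizes $\sum_{ij}(z_{ij}^{k+1}-A_{ij}x_j)^2/\sigma_{ij}$. Its solution is (1) with $D=\operatorname{diag}(d_j)$ and $W=\operatorname{diag}(w_i)$.

> **Algorithm 1.** EM with changing variances.
>
> **Input:** $x^0$ and tables $\sigma^0,\sigma^1,\dots$
>
> **for** $k=0,1,\dots$ **do**
>
> $\quad$ compute $D_k$ and $W_k$ from $\sigma^k$ by (2),
>
> $\quad x^{k+1}=x^k+B_k(y-Ax^k)$, where $B_k=D_k^{-1}A^TW_k^{-1}$.
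>
> **end for**

**Remark 1.** SART is the constant choice $\sigma_{ij}=A_{ij}$. Some familiar methods already change the table. The choice $\sigma^k_{ij}=A_{ij}x_j^k$ gives the EM iteration for Poisson data [17]. The choice $\sigma^k_{ij}=A_{ij}x_j^k/(Ax^k)_i$ gives the image space reconstruction algorithm; compare [10].

For positive diagonal $D$ and $W$, write $B=D^{-1}A^TW^{-1}$ and $T=I-BA$. The matrix $BA$ is nonnegative and irreducible. We call $(D,W)$ *admissible* if $D-A^TW^{-1}A$ is positive semidefinite, or equivalently if $\rho(BA)\le1$. The next lemma is a form of the Schur test.

**Lemma 2.1.** *The weights of every table are admissible. Every pair $(D,W)$ with $\rho(BA)=1$ comes from a table.*

*Proof.* The Cauchy–Schwarz inequality gives $(Ae)_i^2/w_i\le\sum_jA_{ij}^2e_j^2/\sigma_{ij}$. Summing over $i$ proves the first claim.

If $\rho(BA)=1$, the Perron–Frobenius theorem gives $v>0$ with $A^TW^{-1}Av=Dv$. Then $\sigma_{ij}=w_iA_{ij}v_j/(Av)_i$ satisfies (2). $\square$

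A *schedule* is a sequence of admissible pairs. It is *bounded* if all weights lie in a compact subset of $(0,\infty)$. Variances bounded above and away from zero give a bounded schedule. Our convergence theorems hold for admissible pairs in general, while our divergent and accelerated schedules consist of tables.

If $y=A\bar x$, the error $e^k=x^k-\bar x$ satisfies $e^{k+1}=T_ke^k$, and each $T_k$ is the identity on $\ker A$. Also $x^{k+1}-x^k=-B_kAe^k$. For a bounded schedule, geometric decay of the residual $Ae^k$ therefore implies geometric convergence of $x^k$ to a solution.

Any finite list of steps has the form $x\mapsto x+C(y-Ax)$, and we call $C$ its *back projector*. A list with back projector $C_1$, followed by one with back projector $C_2$, has back projector

$$C_2\circ C_1=C_1+C_2-C_2AC_1.\tag{3}$$

For an edge $(i,j)$, define the *pivot*

$$P_{ij}=I-\mathbf 1_j\mathbf 1_i^TA/A_{ij}.$$

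It changes only the coordinate $e_j$, and it does so in such a way that $(Ae)_i$ becomes zero.

**Lemma 2.2.** *Every pivot is a limit of matrices $T$ that come from tables.*

*Proof.* For each vertex other than row $i$ and column $j$, choose a *parent edge* leading to a neighbor that is closer to the set $\{i,j\}$. Different vertices have different parent edges. Apart from $(i,j)$, every edge at row $i$ is the parent edge of a column, and every edge at column $j$ is the parent edge of a row.

Give variance $1/\tau$ to the parent edges of rows, $\tau$ to those of columns, and $1$ to all other edges. As $\tau\to0$, we have $w_i\to1$ and $d_j\to A_{ij}^2$, and all other weights tend to infinity. Hence $B\to\mathbf 1_j\mathbf 1_i^T/A_{ij}$. $\square$

## 3. Arbitrary Changes of the Variances

Replace the positive entries of $A$ by ones, and keep one copy of each repeated row and each repeated column. Call the result the *reduced pattern* $G$ of $A$. Its graph is connected, its rows are distinct, and its columns are distinct.

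We say that $A$ is of *graph type* if both of the following hold:

- There are $u_i,v_j>0$ with $A_{ij}=u_iv_j$ on every edge.
- $G$ has at most two ones in every row, or at most two ones in every column.

**Theorem 3.1.**

(a) *If $A$ is of graph type, then for every bounded schedule, all consistent data and every $x^0$, the iterates converge geometrically to a solution of $Ax=y$.*

(b) *If $A$ is not of graph type, there is a periodic schedule of tables such that, for all consistent data and almost every $x^0$, the norm $\|y-Ax^k\|$ grows exponentially.*

### 3.1. Matrices of Graph Type Give Convergence

The core of this proof is the maximum principle used for time-varying consensus [15], in its signed form [2].

*Proof of Theorem 3.1(a).* It suffices to show that for each compact set of admissible pairs there are $c$ and $\theta<1$ such that all products of steps from this set satisfy

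$$\|AT_k\cdots T_1\|\le c\,\theta^k.\tag{4}$$

We first make two reductions. Write $A=RGQ$, where $R$ has exactly one positive entry in each row, $Q$ has exactly one in each column, and their other entries are zero. The matrices $QD^{-1}Q^T$ and $R^TW^{-1}R$ are positive diagonal matrices. Thus

$$\hat B=QBR=(QD^{-1}Q^T)\,G^T\,(R^TW^{-1}R)$$

belongs to a pair of weights for $G$. This pair is admissible, because $\hat BG$ and $BA$ have the same nonzero eigenvalues. With $\hat T=I-\hat BG$ we have $QT=\hat TQ$. Hence (4) for $G$ implies (4) for $A$, and we may assume $A=G$.

Next,

$$(GT_k\cdots T_1)^T=G^T(I-B_1^TG^T)\cdots(I-B_k^TG^T),$$

and $B^T=W^{-1}GD^{-1}$ belongs to the admissible pair $(W,D)$ for $G^T$. So (4) is invariant under transposition, and we may assume that each row of $G$ has at most two ones.

If $N=1$, then $T$ is a number in $[0,1)$ and (4) is clear. Let $N\ge2$. By irreducibility, $\sum_iB_{ji}=(BG)_{jj}<\rho(BG)\le1$. Therefore

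$$(Te)_j=\Big(1-\sum_iB_{ji}\Big)e_j+\sum_{i:\,G_{ij}=1}B_{ji}\big(e_j-(Ge)_i\big)$$

is a convex combination with positive coefficients. The term $e_j-(Ge)_i$ equals $-e_l$ if row $i$ has a second one in column $l$, and it equals $0$ otherwise. Thus $\|Te\|_\infty\le\|e\|_\infty$.

Suppose that $\|e\|_\infty\le1$ and $|(Te)_j|=1$. Then all terms of the combination are equal. It follows that $|e_j|=1$, that $(Ge)_i=0$ for every row meeting column $j$, and that $|e_l|=1$ for every column sharing a row with $j$.

Now suppose that $\|e\|_\infty\le1$ and $\|T_N\cdots T_1e\|_\infty=1$. Applying this observation $N-1$ times backwards, and using connectivity, shows that every coordinate of $T_1e$ has modulus one. One more application gives $Ge=0$.

Consider the norm induced by $\|\cdot\|_\infty$ on $\mathbf R^N/\ker G$. We have shown that no step increases it, and that any $N$ steps strictly decrease the norm of every nonzero class. By compactness they do so by a uniform factor. This proves (4). $\square$

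### 3.2. All Other Matrices Allow Divergence

A *word* is a finite product of pivots. The following lemma adapts the classical trace argument for irreducible matrix semigroups; see [16].

**Lemma 3.2.** *If every word has spectral radius at most one, then the matrices $AT$, where $T$ ranges over all words, are bounded.*

*Proof.* Every word has trace at most $N$ in modulus. Given a row $i$ and a column $j$, choose a path $j=j_1,i_1,j_2,\dots,j_n,i_n=i$. Then

$$(I-P_{i_1j_1})\cdots(I-P_{i_nj_n})=\kappa\,\mathbf 1_j\mathbf 1_i^TA$$

with $\kappa>0$. Multiply by a word $T$, expand the left side, and take traces. This gives $\kappa|(AT)_{ij}|\le2^nN$. $\square$

**Lemma 3.3.** *If every word has spectral radius at most one, then $A$ is of graph type.*

*Proof.* **Step 1: $A$ is a rescaled 0–1 matrix.** Define the gain of a cycle $j_0,i_1,j_1,\dots,i_n,j_n=j_0$ by

$$g=\prod_{t=1}^n A_{i_tj_{t-1}}/A_{i_tj_t}.$$

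Suppose that the cycle has no chord, and let $e$ be supported on its columns. The pivot $P_{i_tj_t}$ replaces $e_{j_t}$ by $-A_{i_tj_{t-1}}e_{j_{t-1}}/A_{i_tj_t}$. So the word $P_{i_nj_n}\cdots P_{i_1j_1}$ preserves the space of such vectors and multiplies the coordinate $e_{j_0}$ by $(-1)^ng$. This number is an eigenvalue, so $g\le1$. Reversing the cycle gives $g=1$.

A chord splits a cycle into two shorter cycles whose gains multiply to the original gain. By induction all gains equal one. Choose $u_i,v_j$ with $A_{ij}=u_iv_j$ on a spanning tree. The same equality then holds on every edge.

Row scaling does not change the pivots, and column scaling conjugates them. The pivots of a submatrix are restrictions of pivots to an invariant coordinate subspace. Hence all words of the reduced pattern $G$ have spectral radius at most one. From now on we use the pivots of $G$. By Lemma 3.2,

$$\text{for each } e,\text{ the residuals } GTe \text{ are bounded over all words } T.\tag{5}$$

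**Step 2: $G$ has no cycle of length four.** Suppose that rows $p,p'$ both meet columns $q,q'$. The quantity $h=(Ge)_p-(Ge)_{p'}$ does not depend on $e_q$ or $e_{q'}$. Since the two rows differ, we can choose $e$ with $h=1$ and $(Ge)_{p'}=0$. Then

$$(P_{p'q'}P_{pq})^ke=e-k(\mathbf 1_q-\mathbf 1_{q'}).$$

The two columns differ, so this contradicts (5).

**Step 3: $G$ cannot have both a row and a column of degree at least three.** Suppose that it does. Choose such a column $j$ and row $i$ at minimal distance, and a shortest path

$$j=j_0,\ i_1,\ j_1,\ \dots,\ i_n,\ j_n,\ i\qquad(n\ge0).$$

By minimality, all interior vertices have degree two. Choose two rows $p,p'$ adjacent to $j$ and two columns $q,q'$ adjacent to $i$, all off the path. This is possible because a shortest path has no chord.

Put $U=\{j_0,\dots,j_n,q,q'\}$ and $L=P_{i_nj_n}\cdots P_{i_1j_1}$, with $L=I$ if $n=0$. The word $L$ sets $e_{j_t}=(-1)^te_j$ for $1\le t\le n$ and changes nothing else.

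*Case 1: no edge joins $\{p,p'\}$ to $\{q,q'\}$.* The quantities $h=(Ge)_p-e_j$ and $h'=(Ge)_{p'}-e_j$ depend only on coordinates outside $U$. Since the rows differ, we can choose $e$ with $h-h'=1$. Let

$$F=P_{iq}LP_{pj},\qquad F'=P_{iq'}LP_{p'j}.$$

The word $F$ sets $e_{j_t}=-(-1)^th$ for $0\le t\le n$, and then adjusts $e_q$ to make $(Ge)_i=0$. The word $F'$ does the same with $h'$ and $e_{q'}$. It follows that

$$(F'F)^kF'e=F'e+k(-1)^n(\mathbf 1_q-\mathbf 1_{q'}),$$

which contradicts (5).

*Case 2: there is such an edge, say $(p,q)$.* Step 2 gives $n\ge1$ and $G_{pq'}=G_{p'q}=0$. Put $\delta=G_{p'q'}\in\{0,1\}$. For vectors supported on $U$,

$$(Ge)_p=e_j+e_q,\qquad (Ge)_{p'}=e_j+\delta e_{q'},\qquad (Ge)_i=e_{j_n}+e_q+e_{q'}.$$

If $n$ is even, take $e_{q'}=1$. The word $P_{iq}LP_{pj}$ sets $e_j=-e_q$ and then decreases $e_q$ by one. Repeating it makes $(Ge)_{p'}$ unbounded, contrary to (5).

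If $n$ is odd, write $t=e_{q'}$ and apply the following steps from left to right.

| Step | $P_{p'j}$ | $L$ | $P_{iq}$ | $P_{pj}$ | $L$ | $P_{iq'}$ |
|---|---|---|---|---|---|---|
| Coordinate | $e_j$ | $e_{j_n}$ | $e_q$ | $e_j$ | $e_{j_n}$ | $e_{q'}$ |
| New value | $-\delta t$ | $\delta t$ | $-(1+\delta)t$ | $(1+\delta)t$ | $-(1+\delta)t$ | $2(1+\delta)t$ |

This word preserves the vectors supported on $U$ and multiplies $e_{q'}$ by $2(1+\delta)$. So it has an eigenvalue of at least two, contrary to the hypothesis.

Steps 1 and 3 show that $A$ is of graph type. $\square$

*Proof of Theorem 3.1(b).* By Lemma 3.3, some word has spectral radius greater than one. By Lemma 2.2 and continuity, the same is true of a product $T$ of steps that come from tables. Repeat these tables periodically.

Let $\ell^TT=\lambda\ell^T$ with $\ell\in\mathbf C^N\setminus\{0\}$ and $|\lambda|>1$. Since $T$ is the identity on $\ker A$, the functional $\ell^T$ vanishes there. Hence $\ell^T=g^TA$ for some $g$, and

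$$|g^TAT^ke^0|=|\lambda|^k\,|\ell^Te^0|.$$

For almost every $x^0$ we have $\ell^Te^0\neq0$, so the residual grows exponentially at the ends of the periods. One step increases the residual by at most a bounded factor, so the whole sequence grows exponentially. $\square$

## 4. Small Changes of the Variances

For a general matrix the changes must be limited. The next theorem shows that it is enough to limit the *product* of the two oscillations.

**Theorem 4.1.** *Suppose that a schedule satisfies*

$$\frac{D_*}{1+a}\le D_k\le D_*,\qquad \frac{W_*}{1+b}\le W_k\le W_*$$

*for all $k$, where $D_*,W_*$ are positive diagonal matrices and $a,b\ge0$. Let $s_*=s(W_*^{-1/2}AD_*^{-1/2})$. If*

$$ab<2s_*,\tag{6}$$

*then for all consistent data and every $x^0$, the iterates converge geometrically to a solution.*

*Proof.* After rescaling the image and the data, we may assume $D_*=I$ and $W_*=I$. We may also assume $b>0$, since (6) is strict. Write $\|v\|_H^2=v^THv$.

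Consider one step, with weights $(D,W)$. Let $e$ be the difference between $x^k$ and the nearest solution, and put $r=Ae$ and $\Delta=Br$. Then $x^{k+1}=x^k-\Delta$ and $\|r\|\ge s_*\|e\|$. We may assume $r\ne0$. Define

$$X=\|r\|_{W^{-1}}^2=e^TD\Delta,\qquad Y=\|\Delta\|_D^2=r^TW^{-1}A\Delta,\qquad Z=\|A\Delta\|_{W^{-1}}^2.$$

Admissibility gives $Z\le Y$, and the Cauchy–Schwarz inequality gives $Y\le\sqrt{XZ}$. Hence $Z\le Y\le X$. Since $D\le I$ and $X\ge\|r\|^2$,

$$\|2e-\Delta\|_D^2=4\|e\|_D^2-4X+Y\le 4X/s_*^2,$$

$$\|2r-A\Delta\|_{W^{-1}}^2=4X-4Y+Z\le4X.$$

Put

$$\alpha=\frac a{2+a},\quad \beta=\frac b{2+b},\quad \gamma=\frac\alpha{s_*},\quad c_1=\frac2{2+a},\quad c_2=\frac{2(1+b)}{2+b}.$$

The diagonal entries of $c_1D^{-1}$ lie in $[1-\alpha,1+\alpha]$. Therefore $|c_1u^Tv-u^TDv|\le\alpha\|u\|_D\|v\|_D$ for all $u,v$. Taking $u=2e-\Delta$ and $v=\Delta$ gives

$$c_1\big(\|e\|^2-\|e-\Delta\|^2\big)\ge2X-Y-2\gamma\sqrt{XY}.\tag{7}$$

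The diagonal entries of $c_2W$ lie in $[1-\beta,1+\beta]$. The same argument in the data space gives

$$c_2\big(\|r\|^2-\|r-A\Delta\|^2\big)\ge2Y-Z-2\beta\sqrt{XZ}\ge Y-2\beta\sqrt{XY}.\tag{8}$$

For $\lambda\ge0$, define

$$\Phi(x)=c_1\operatorname{dist}\big(x,\{z:Az=y\}\big)^2+\lambda c_2\|Ax-y\|^2.$$

By (7) and (8), $\Phi(x^k)-\Phi(x^{k+1})\ge Xh(t)$, where $t=\sqrt{Y/X}\in[0,1]$ and

$$h(t)=2-2(\gamma+\lambda\beta)t+(\lambda-1)t^2.$$

Condition (6) implies

$$2\gamma\beta<\frac4{(2+a)(2+b)}\le1-\beta.$$

If $\beta\ge1/2$, then $\gamma<1/2$, and the choice $\lambda=0$ gives $h\ge1-2\gamma>0$ on $[0,1]$. If $\beta<1/2$, choose $\lambda=2+\gamma/\beta$. The minimum of $h$ on the real line is then

$$2-4\beta(\gamma+\beta)>2\beta(1-2\beta)>0.$$

In both cases $h$ has a positive lower bound independent of $k$. Since $\Phi(x^k)\le(c_1s_*^{-2}+\lambda c_2)X$, the values $\Phi(x^k)$ decay geometrically. So do the residuals. $\square$

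**Remark 2.** Suppose that $\sigma_{ij}\le\sigma_{ij}^k\le(1+\delta)\sigma_{ij}$ for a reference table $\sigma$ with weights $(D,W)$. Put $s_0=s(W^{-1/2}AD^{-1/2})$. Then (6) holds when $\delta^2\sqrt{1+\delta}<2s_0$. The reference scheme has convergence factor $1-s_0^2$, yet it tolerates persistent relative changes of order $\sqrt{s_0}$.

## 5. Inconsistent Data

For a fixed table, the iterates converge to a weighted least squares solution even when the data are inconsistent. We show that this can be destroyed by changing one ray weight and one pixel weight at every second step. Linear drift of stationary iterations on singular inconsistent systems is classical [9]. The point here is that it arises from two schemes that each converge.

**Lemma 5.1.** *Let $(D_1,W_1)$ and $(D_2,W_2)$ be admissible. Assume that*

- *$W_2-W_1$ is nonzero exactly in the diagonal position $i$;*
- *$D_2-\alpha D_1$ is nonzero exactly in the diagonal position $j$, for some $\alpha>0$;*
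- *$v_j\ne0$ for some $v\in\ker A$;*
- *$\bar r_i\ne0$, where $\bar r\in y+\operatorname{range}A$ is the least squares residual defined by $A^TW_1^{-1}\bar r=0$.*

*Then $C=B_2\circ B_1$ is injective on $\operatorname{range}A+\mathbf Ry$.*

*Proof.* Let $z$ belong to this space, with $Cz=0$, and put $\Delta=B_1z$. By (3),

$$D_1\Delta=A^TW_1^{-1}z,\qquad -D_2\Delta=A^TW_2^{-1}(z-A\Delta).\tag{9}$$

Multiplying by $v^T$ gives $v^TD_1\Delta=v^TD_2\Delta=0$. Hence $v^T(D_2-\alpha D_1)\Delta=0$, and so $\Delta_j=0$.

Subtracting the equations in (9) gives

$$(D_1+D_2-A^TW_2^{-1}A)\,\Delta=\gamma z_i\,A^T\mathbf 1_i$$

with $\gamma\ne0$. The matrix on the left is symmetric, positive definite and irreducible, and its off-diagonal entries are nonpositive. Such a matrix has an entrywise positive inverse [18, Chapter 3]. Thus $\Delta_j$ is a nonzero constant times $z_i$. It follows that $z_i=0$ and $\Delta=0$.

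Write $z=t\bar r+A\xi$. Then (9) gives $A^TW_1^{-1}A\xi=0$, so $z=t\bar r$. Since $z_i=0$ and $\bar r_i\ne0$, we get $z=0$. $\square$

**Theorem 5.2.** *Suppose that $\ker A\ne\{0\}$ and $y\notin\operatorname{range}A$. For almost every pair of tables, the iteration that alternates between them satisfies $\liminf_k\|x^k\|/k>0$ for every $x^0$.*

*Proof.* Take $(D_1,W_1)$ with $\rho(B_1A)=1$. By the hypotheses, there are indices $i$ and $j$ satisfying the last two conditions of Lemma 5.1. Change $w_i$ and $d_j$, and then multiply all pixel weights by a common factor so that $\rho(B_2A)=1$. Both pairs come from tables by Lemma 2.1. By Lemma 5.1, the matrix $C\,[A\ \ y]$ has rank $1+\operatorname{rank}A$.

The minors of this matrix are rational functions of the two tables. So the same rank is attained for almost every pair. For such a pair, $C(y-Ax)\ne0$ for all $x$, which means that $Cy\notin\operatorname{range}(CA)$.

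Choose $\ell$ with $\ell^TCA=0$ and $\ell^TCy=1$. Then $\ell^Tx^{2k}=\ell^Tx^0+k$. The odd iterates also grow at least linearly, because $x^{2k+2}$ is a fixed affine function of $x^{2k+1}$. $\square$

**Corollary 5.3.** *The iterates are bounded for all data, all initial images and all bounded schedules if and only if $A$ is of graph type and $\operatorname{rank}A=\min(M,N)$.*

*Proof.* Necessity follows from Theorems 3.1(b) and 5.2. Conversely, let $A$ be of graph type. If its rank is $M$, all data are consistent and Theorem 3.1(a) applies. If its rank is $N$, then (4) shows that products of consecutive matrices $T_k$ decay geometrically and uniformly. The recursion $x^{k+1}=T_kx^k+B_ky$ then has bounded solutions. $\square$

## 6. Changing the Variances Can Accelerate SART

Suppose that the nonzero entries of $A$ lie in $[m,1]$. The convergence factor of a constant schedule is $1-s(W^{-1/2}AD^{-1/2})^2$. For SART, all weights are at least $m$, so this factor is at least

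$$1-s(A)^2/m^2.\tag{10}$$

If $A$ has no zero entries, the bound (10) holds for every constant schedule, because admissibility gives $d_jw_i\ge A_{ij}^2\ge m^2$ for all $i,j$.

Known ways to speed up (1) include very long steps [21] and unmatched back projectors [22]. We show that ordinary EM steps can imitate an unmatched back projector well enough to replace $s(A)^2$ by $s(A)$. The mechanism is the drift of section 5, now chosen on purpose.

**Lemma 6.1.** *Let $Z$ be an $N\times M$ matrix with $AZ=0$ and $ZA=0$. Then $A^++Z$ is a limit of back projectors of finite lists of tables.*

*Proof.* Let $\mathcal C$ be the closure of the set of these back projectors. It is closed under the operation (3). By Lemma 2.1, $B_0=A^T/\|A\|^2$ comes from a table. Repeating this table $n$ times gives the back projector $\sum_{t<n}B_0(I-AB_0)^t$, which tends to $A^+$. Hence $A^+\in\mathcal C$.

Let $\mathcal Z$ be the set of $Z$ with $AZ=0$, $ZA=0$ and $A^++Z\in\mathcal C$. By (3), $\mathcal Z$ is closed under addition. Put $\Pi=I-A^+A$ and $\Pi'=I-AA^+$. For $C\in\mathcal C$,

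$$A^+\circ(C\circ A^+)=A^++\Pi C\Pi',$$

so $\Pi C\Pi'\in\mathcal Z$.

Fix a row $i$ and a column $j$. For $\tau>-1$ let

$$B_1=\lambda_1(\tau)\,B_0(I+\tau\mathbf 1_i\mathbf 1_i^T),\qquad B_2=\lambda_2\,(I+\mathbf 1_j\mathbf 1_j^T)B_0,$$

where the positive factors are chosen so that $\rho(B_1A)=\rho(B_2A)=1$. Both matrices come from tables, and $\lambda_1$ is continuous.

Let $C$ be the back projector of the list consisting of $B_1$, then $n$ copies of $B_0$, then $B_2$. We have $\Pi B_0=\Pi B_1=0$ and $B_0\Pi'=B_2\Pi'=0$. Therefore

$$\Pi C\Pi'=-\Pi B_2(I-AB_0)^nAB_1\Pi'=-\tau\lambda_1(\tau)\lambda_2\,h_n\;\Pi\mathbf 1_j\mathbf 1_i^T\Pi',$$

where $h_n=\big(B_0(I-AB_0)^nAB_0\big)_{ji}$.

If all $h_n$ were zero, then $(B_0(AB_0)^n)_{ji}$ would vanish for all $n\ge1$. This is impossible, because $A$ is nonnegative and its graph is connected. Fix $n$ with $h_n\ne0$ and vary $\tau$. We find that $\mathcal Z$ contains all small multiples, of both signs, of $\Pi\mathbf 1_j\mathbf 1_i^T\Pi'$.

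By additivity, $\mathcal Z$ contains the linear span of these matrices over all $i,j$. This span is the space of all $Z$ with $AZ=0$ and $ZA=0$. $\square$

Write $|A|=(A^TA)^{1/2}$. The quadratic form $e^T|A|e$ vanishes exactly on $\ker A$.

**Theorem 6.2.** *For all $M,N$ and $m\in(0,1]$ there are $c>0$ and $K$ with the following property. For every nonnegative $M\times N$ matrix $A$ with connected graph and nonzero entries in $[m,1]$, there is a list of at most $K$ tables whose product $T$ of iteration matrices satisfies*

$$(Te)^T|A|(Te)\le\big(1-c\,s(A)\big)\,e^T|A|e\qquad\text{for all }e.\tag{11}$$

*On consistent data, periodic repetition of this list converges to a solution with asymptotic factor at most $1-c\,s(A)/(2K)$ per step.*

*Proof.* The last statement follows from (11). Suppose that no such constants exist. Then for each $n$ there is a matrix $A_n$ for which the claim fails with $c=1/n$ and $K=n$.

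Let $A_n=U_n\Sigma_nV_n^T$ be the reduced singular value decomposition, and put $S_n=V_nU_n^T$. Then

$$S_nA_n=|A_n|,\qquad A_nS_n=|A_n^T|,\tag{12}$$

and $S_n$ is an isometry on the range of $A_n$. Pass to a subsequence along which the graph is constant, $A_n\to A$ and $S_n\to S$. The limit $A$ has the same graph, because the nonzero entries are at least $m$.

Let $S_0=|A|A^+$ be the corresponding matrix for $A$. Passing to the limit in (12) shows that $Z=S-S_0$ satisfies $ZA=0$ and $AZ=0$. Put $C=A^++Z$. For every $r\in\mathbf R^M$, the vector $Zr$ lies in $\ker A$, while $S_0r$ and $A^+r$ are orthogonal to $\ker A$. Hence

$$2\langle Sr,Cr\rangle-\langle Cr,|A|Cr\rangle=\langle S_0r,A^+r\rangle+2\|Zr\|^2\ge c_0\|Sr\|^2,$$

where $c_0=\min(1/\|A\|,2)$.

By Lemma 6.1, some finite list of tables has a back projector for $A$ as close to $C$ as we wish. Use this same list for $A_n$, and call the resulting back projector $C_n$. For a fixed list, the back projector depends continuously on the matrix. So the list can be chosen such that, for all large $n$ and all $r$,

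$$2\langle S_nr,C_nr\rangle-\langle C_nr,|A_n|C_nr\rangle\ge c_0\|S_nr\|^2-\tfrac12c_0\|r\|^2.$$

Take $r=A_ne$ and $T=I-C_nA_n$. By (12), the left side equals $e^T|A_n|e-(Te)^T|A_n|(Te)$. The right side equals $\frac12c_0\|A_ne\|^2$, which is at least $\frac12c_0\,s(A_n)\,e^T|A_n|e$.

Thus one fixed list gives (11) for $A_n$, with $c=c_0/2$, for all large $n$ in the subsequence. This contradicts the choice of $A_n$. $\square$

**Remark 3.** The constants come from compactness, and the list depends on the singular vectors of $A$. The theorem shows what EM steps can achieve, but it does not supply a practical rule for choosing them.

## 7. Examples

### 7.1. CT with Two and Three Views

Take an $n\times n$ image, $n\ge2$, and measure its horizontal and vertical line sums. Every pixel lies on two rays, so $A$ is of graph type. All bounded schedules therefore converge on consistent data.

However, $\operatorname{rank}A=2n-1<\min(2n,n^2)$. If noise makes the totals of the two views differ, then almost every alternation of two tables diverges, by Theorem 5.2.

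Now let $n\ge3$ and add the sums along one family of diagonals. The rows of $A$ are distinct, and so are its columns. Each pixel lies on three rays, and each horizontal ray contains at least three pixels. So $A$ is not of graph type, and some periodic schedule diverges exponentially even without noise.

### 7.2. Sharpness of Theorems 4.1 and 6.2

For $0<\varepsilon<1/3$, let

$$A=\frac12\begin{pmatrix}1+\varepsilon&1-\varepsilon\\1-\varepsilon&1+\varepsilon\end{pmatrix}.$$

Its entries lie in $[1/3,1]$, and $s(A)=\det A=\varepsilon$. SART has convergence factor $1-\varepsilon^2$.

For $\xi,\eta\in(-1,1)$, put $v^\pm=(1\pm\xi,1\mp\xi)^T$ and $u^\pm=(1\pm\eta,1\mp\eta)^T$. Alternate between the tables $\sigma^\pm_{ij}=A_{ij}v_j^\pm/u_i^\pm$. For either sign, the weights are $w_i=(Av)_i/u_i$ and $d_j=(Au)_j/v_j$.

The matrix $BA$ has eigenvalue one, with right eigenvector $v$ and left eigenvector $Au$. Its other eigenvalue is

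$$\mu=\det(BA)=\frac{\varepsilon^2(1-\xi^2)(1-\eta^2)}{(1-\varepsilon^2\xi^2)(1-\varepsilon^2\eta^2)}\le\varepsilon^2.$$

Therefore

$$T^\pm=(1-\mu)\Big(I-\frac{v^\pm(Au^\pm)^T}{2(1+\varepsilon\xi\eta)}\Big).$$

The product $T^-T^+$ has rank at most one, so its spectral radius is the modulus of its trace. Using $(Au^\pm)^Tv^\mp=2(1-\varepsilon\xi\eta)$, we obtain the exact factor per step:

$$\rho(T^-T^+)^{1/2}=(1-\mu)\,\frac{1-\varepsilon\xi\eta}{1+\varepsilon\xi\eta}.\tag{13}$$

**The constant 2 in (6) is sharp.** Fix $c>2$, and take $\xi=-\eta=\sqrt{c\varepsilon}/2$. Each weight alternates between $(1+\varepsilon\xi)/(1-\xi)$ and $(1-\varepsilon\xi)/(1+\xi)$. As $\varepsilon\to0$, we have $a=b\sim2\xi$ and $s_*\sim\varepsilon$, so $ab/s_*\to c$. The factor (13) is at least $(1-\varepsilon^2)(1+c\varepsilon^2/2)$, which exceeds one for small $\varepsilon$.

**The order $s(A)$ in Theorem 6.2 is sharp.** For any admissible pair, $AB$ is nonnegative and its diagonal entries are at most one. Thus the residual map $r\mapsto r^+=(I-AB)r$ preserves the signs $r_1\ge0\ge r_2$. Also $\sum_jB_{ji}\le2/(1-\varepsilon)$, because $\sum_jA_{ij}B_{ji}\le1$. Since $(1,-1)A=\varepsilon(1,-1)$, residuals with these signs satisfy

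$$\|r^+\|_1=\|r\|_1-\varepsilon\,(1,-1)Br\ge\Big(1-\frac{2\varepsilon}{1-\varepsilon}\Big)\|r\|_1.$$

From such a residual, no schedule has a better factor, even if it is chosen adaptively. As $\xi=\eta\to1$, the factor (13) tends to $(1-\varepsilon)/(1+\varepsilon)$. So in this example two tables are already optimal to first order in $\varepsilon$.

## 8. Conclusion

We studied the unregularized Gaussian EM iteration with changing variances, for nonnegative matrices with connected support. On consistent data, arbitrary bounded changes are safe exactly for matrices of graph type. For every matrix they are safe under the condition $ab<2s_*$, whose constant is sharp. On inconsistent data with a nontrivial kernel, almost every alternation of two tables diverges. The same drift, suitably directed, gives a quadratic speedup over SART on consistent data, for matrices of fixed size and fixed range of nonzero entries. Finding such an accelerating schedule cheaply remains open.
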